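# Signalling and Control in Nonlinear Systems with Nondegenerate Noise: A Coding Theorem without Stability Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The control-coding capacity of a partially observable stochastic system is the largest rate at which its controller can send messages through the outputs while meeting a cost constraint. For general nonlinear systems, its directed information formula has rested on two hypotheses: that a limit exists, and that the optimal strategies are information stable. We prove a coding theorem that needs neither. We assume a time-invariant system with continuous kernels, a coercive cost, a growth bound on the outputs, and noise that masks the initial state. The main example is additive noise with positive densities, for which the state dynamics may be any continuous map, however unstable.

In the first part the cost is constrained along sample paths. The capacity is a maximum over stationary information-state processes, it is attained by a time-invariant strategy driven by two filters, and an exponential strong converse holds. In the second part the expected cost is constrained. Under additional detectability and stabilizability conditions, and for budgets above the minimum cost, the normalized maximal directed information converges to the same number. This number is the operational capacity, and it determines the capacity at every fixed error probability.

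## I. Introduction, Main Results, Literature

A controller can send a message to anyone who watches the outputs of its plant. Charalambous and Louka [1] study this problem for nonlinear systems, stable or unstable, whose state depends on the inputs and is hidden from both the controller and the decoder. They express the *control-coding (CC) capacity* as a limit of directed information problems.

The operational meaning of that limit is conditional on information stability. This is a law of large numbers for optimal strategies, which are unknown, so it cannot be read off the model. We replace it by conditions on the model. The cost constraint supplies the compactness needed for the converse. The noise allows a controller started from a fictitious stationary past to work from every true initial state.

### A. Problem Formulation and Main Results

#### 1) The Nonlinear Partially Observable Stochastic System (N-POSS)

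States, inputs and outputs take values in Polish spaces $\mathbb X,\mathbb A,\mathbb Y$, and

$$X_{t+1}=f(X_t,A_t,W_t),\quad Y_t=h(X_t,A_t,W_t),\quad c_n\triangleq\sum_{t=1}^n\gamma(X_t,A_t).\tag{I.1}$$

The $W_t$ are i.i.d. and independent of $X_1$. Given $(X_t,A_t)=(x,a)$, the law of $(Y_t,X_{t+1})$ is assumed to have the form

$$\mathbf K(dy,dx'|x,a)=Q(y|x,a)\,\nu(dy)\,S(dx'|y,x,a)$$

for a probability measure $\nu$. We write $Y^t=(Y_1,\dots,Y_t)$, and logarithms are natural.

A *strategy* $g$ is a sequence of measurable maps $A_t=g_t(Y^{t-1})$, and $\mathbf P_x^g$ is the resulting law when $X_1=x$. A *randomized strategy* is a strategy selected by a random variable independent of $X_1$ and the noise.

*Signalling and Control Protocol.* A code of length $n$ and rate $R\ge0$ consists of:

(a) a uniform message $M\in\{1,\dots,\lceil e^{nR}\rceil\}$, independent of $X_1$ and the noise;

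(b) one strategy for each message;

(c) a decoder $\hat M=\hat M(Y^n)$.

For the *pathwise* cost constraint, define

$$P_n(R,\kappa)\triangleq\sup_{\text{codes}}\mathbf P\{\hat M=M,\ c_n\le n\kappa\}.$$

For the *expected* cost constraint, let $C^\epsilon_{FB}(\kappa)$ be the supremum of the rates of code sequences with $\mathbf Ec_n\le n\kappa$ for large $n$ and $\limsup_n\mathbf P\{\hat M\ne M\}\le\epsilon$. The CC capacity of [1] is $C^0_{FB}(\kappa)$. The formula given for it there is $\lim_n\frac1nC_{FB,n}(\kappa)$, where

$$C_{FB,n}(\kappa)\triangleq\sup_{\mathbf Ec_n\le n\kappa}I(A^n\to Y^n),\qquad I(A^n\to Y^n)\triangleq\sum_{t=1}^nI(A^t;Y_t|Y^{t-1}),$$

and the supremum is over randomized strategies.

An important special case is the additive-noise system on Euclidean spaces,

$$X_{t+1}=f_0(X_t,A_t)+GW_t,\qquad Y_t=h_0(X_t,A_t)+NW_t.\tag{I.2}$$

**Assumptions I.1.**

**(A1)** *Continuity and coercivity.* $Q$ is continuous and $S$ is weakly continuous. The cost $\gamma\ge0$ is continuous and has compact sublevel sets.

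**(A2)** *Output growth.* There are a continuous $L\ge0$ and $s>0$ such that $Q(y|x,a)\le e^{L(y)}$, and

$$\Lambda(x,a)\triangleq\log\int e^{sL(y)}Q(y|x,a)\,\nu(dy)$$

satisfies, for each $\delta>0$, a bound $\Lambda\le\delta\gamma+b_\delta$ with $b_\delta<\infty$.

**(A3)** *The noise masks the initial state.* One of the following holds.

(a) *Nondegenerate noise.* There is $d\ge1$ such that, for every strategy $g$, the laws of $(Y^d,X_{d+1})$ under $\mathbf P_x^g$, $x\in\mathbb X$, are mutually absolutely continuous and are continuous in $x$ in total variation. For $d=1$ this is a condition on $\mathbf K(\cdot|x,a)$ for each fixed $a$.

(b) *Possibly degenerate Gaussian noise.* The system is (I.2) with standard Gaussian $W_t$. There are a norm $|\cdot|_*$, constants $\rho<1$ and $b$, and a measurable $u=u(x,x',a)$ such that

$$h_0(x',a)+Nu=h_0(x,a),\qquad |f_0(x',a)+Gu-f_0(x,a)|_*\le\rho|x'-x|_*,$$
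$$|u|+\big|\sqrt{\gamma(x',a)}-\sqrt{\gamma(x,a)}\big|\le b|x'-x|_*.$$

Let $\Xi$ be the space of probability measures on $\mathbb X$, with the weak topology. For an information state $\xi\in\Xi$, the output density and the filter update are

$$q(y|\xi,a)\triangleq\int Q(y|x,a)\,\xi(dx),\qquad \mathbf T(\xi,a,y)\triangleq\frac{\int S(\cdot|y,x,a)Q(y|x,a)\,\xi(dx)}{q(y|\xi,a)},$$

with $\mathbf T(\xi,a,y)=\xi$ when $q=0$.

**Definition I.1** (Steady states). A *steady state* $\theta$ is the law of a stationary process $(\xi_t,A_t,Y_t)_{t\in\mathbb Z}$ such that:

(S1) given $(\xi^t_{-\infty},A^t_{-\infty},Y^{t-1}_{-\infty})$, the output $Y_t$ has $\nu$-density $q(\cdot|\xi_t,A_t)$;

(S2) $\xi_{t+1}=\mathbf T(\xi_t,A_t,Y_t)$ a.s.

Its cost and rate are

$$c(\theta)\triangleq\mathbf E\int\gamma(x,A_0)\,\xi_0(dx),\qquad r(\theta)\triangleq I(\xi_0,A_0;Y_0|Y^{-1}_{-\infty}).$$

Put $\kappa^*\triangleq\inf_\theta c(\theta)\in[0,\infty]$ and, for finite $\kappa\ge\kappa^*$,

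$$C^*(\kappa)\triangleq\sup\{r(\theta):c(\theta)\le\kappa\}.\tag{I.3}$$

*Main Results for the N-POSS.*

*1.1) Theorem II.1.* Under (A1) and (A2), the supremum in (I.3) is attained by a time-invariant strategy $A_t=\mu(\xi_t,\beta_t,U_t)$. Here $\beta_t$ is the conditional law of $\xi_t$ given the past outputs, and the $U_t$ are independent uniform variables.

*1.2) Theorem III.1.* Under (A1)–(A3), for every initial law and every $\kappa>\kappa^*$,

$$P_n(R,\kappa)\to1\ \text{ if }R<C^*(\kappa),\qquad P_n(R,\kappa)\to0\text{ exponentially if }R>C^*(\kappa).$$

*1.3) Corollary III.1.* Under (A1)–(A3) and $\kappa^*<\infty$, a single strategy has long-run average cost $\kappa^*$ almost surely from every initial state. No strategy does better with positive probability.

*1.4) Theorem IV.1.* If the detectability and stabilizability conditions of Assumptions IV.1 also hold, then for $\kappa>\kappa^*$ and $0\le\epsilon<1$,

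$$\lim_n\tfrac1nC_{FB,n}(\kappa)=C^0_{FB}(\kappa)=C^*(\kappa),\qquad C^\epsilon_{FB}(\kappa)=C^*\Big(\kappa^*+\frac{\kappa-\kappa^*}{1-\epsilon}\Big).$$

#### 2) Systems with Additive Noise

Consider (I.2) with $f_0,h_0$ and $\gamma\ge0$ continuous. Suppose $\gamma\to\infty$ and $\log(1+|h_0|)/\gamma\to0$ as $|x|+|a|\to\infty$. Section VI-B verifies the following.

*2.1) Arbitrary dynamics.* Suppose $GW_t$ and $NW_t$ are independent and have positive densities. Suppose the density of $NW_t$ is bounded and continuous, with a finite moment of some positive order. Then (A1)–(A3) hold, with no further condition on $f_0$.

*2.2) Linear-quadratic-Gaussian (LQG) systems.* Let $f_0=Fx+Ba$ and $h_0=Cx+Da$. Let $W_t$ be standard Gaussian, $NN^T\succ0$, and $\gamma$ a positive definite quadratic form. Put $N^+=N^T(NN^T)^{-1}$. If $(F-GN^+C,\ G(I-N^+N))$ is stabilizable, then (A1)–(A3) hold. This is the usual stabilizability condition for the filtering Riccati equation.

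*2.3) Bounded perturbations of linear systems.* Suppose $f_0-Fx-Ba$ and $h_0-Cx-Da$ are bounded, $(F,B)$ is stabilizable, and $(F,C)$ is detectable. Let $\gamma$ be a positive definite quadratic form, and let $X_1,W_1$ have finite second moments. Then Assumptions IV.1 hold. The perturbations need not be small, and $F$ may be unstable.

### B. Relations to Past Literature

Massey [4] introduced directed information as a bound on feedback capacity. Tatikonda and Mitter [5] gave an information-spectrum formula for general channels. It reduces to a directed information rate under further hypotheses, such as information stability. Coding theorems with hypotheses on the model are known for Gaussian channels [6], for channels with finite input memory and stationary ergodic noise [7], and for classes of finite-state channels [8], [9]. Recent work on signalling through control treats finite Markov decision processes [10] and LQG systems [11], [12].

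The closest works are [1]–[3]. Charalambous, Louka and Stavrou [2] develop a finite-horizon dynamic program on the two information states $(\xi_t,\beta_t)$; distributions of information states also appear in [5]. Their coding theorem [2, Theorem 2.2] assumes that the limit exists and that the information density and the cost are stable. We know of no earlier theorem that identifies the capacity, or gives a strong converse, for unstable nonlinear hidden-state systems from conditions on the model alone.

Several of our tools are borrowed:

- Stationary limits of randomly shifted processes come from the convex analytic method [13].
- Markov chains on infinite histories are used for partially observed control in [14].
- Conditioning on success to obtain a strong converse is the method of [15], [16].
- We use one half of the sandwich argument of [17].
- The noise shift behind (A3)(b) is an asymptotic coupling, as in [18].
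- Our detectability condition is of the type in [19].
- The factor $1/(1-\epsilon)$ is known for the memoryless Gaussian channel with feedback [20].

## II. Characterization of $C^*$ via Information States

This section uses only (A1) and (A2). These imply that $q$ is continuous and that $\mathbf T$ is continuous on $\{q>0\}$, because $e^{-L}Q$ is bounded and continuous. By Scheffé's lemma, $Q(\cdot|x,a)\nu$ is continuous in total variation. Hence $\mathbf K$ is weakly continuous, and it maps tight families of laws to tight families.

We write $\mathbf D$ for relative entropy. We use its chain rule, joint convexity, Pinsker's inequality, and monotone convergence along increasing $\sigma$-fields [21], [22]. We also use the Donsker–Varadhan formula

$$\mathbf D(P\|P')=\sup_\phi\Big\{\int\phi\,dP-\log\int e^\phi dP'\Big\}\tag{II.1}$$

over bounded continuous $\phi$. The resulting inequality $\int\phi\,dP\le \mathbf D(P\|P')+\log\int e^\phi dP'$ holds for all measurable $\phi\ge0$.

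### A. Steady States and Their Realizations

For a law $\Pi$ on $\Xi\times\mathbb A$, define

$$\hat q(y|\Pi)\triangleq\int q(y|\xi,a)\,d\Pi,\qquad \widehat{\mathbf T}(\Pi,y)\triangleq\frac{\int\delta_{\mathbf T(\xi,a,y)}\,q(y|\xi,a)\,d\Pi}{\hat q(y|\Pi)},$$

with a fixed value of $\widehat{\mathbf T}$ when $\hat q=0$. In a steady state, let $\Pi_t$ be the conditional law of $(\xi_t,A_t)$ given $Y^{t-1}_{-\infty}$, and let $\beta_t$ be its first marginal. By Bayes' rule, $Y_t$ has density $\hat q(\cdot|\Pi_t)$ given $Y^{t-1}_{-\infty}$, and $\beta_{t+1}=\widehat{\mathbf T}(\Pi_t,Y_t)$.

**Lemma II.1** (Rate of a steady state). If $c(\theta)<\infty$, then

$$r(\theta)=\mathbf E\log q(Y_0|\xi_0,A_0)-\eta(\theta),\tag{II.2}$$
$$\eta(\theta)\triangleq\mathbf E\log\hat q(Y_0|\Pi_0)=\sup_k\tfrac1k\mathbf D(\mathbf P_{Y^k}\|\nu^k),$$

and both logarithms are integrable. The function $C^*$ is finite, concave and continuous on $(\kappa^*,\infty)$.

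*Proof.* Jensen's inequality and (A2) give $\mathbf EL(Y_0)\le(c(\theta)+b_1)/s$. Both logarithms are at most $L(Y_0)$. Their negative parts have mean at most $1/e$, since $\nu$ is a probability measure. Formula (II.2) now follows from (S1), and it gives $r(\theta)\le(c(\theta)+b_1)/s$.

The quantities $\mathbf E\,\mathbf D(\mathbf P_{Y_0|Y_{-k}^{-1}}\|\nu)$ increase to $\eta(\theta)$. The chain rule therefore gives the second expression for $\eta$.

Mixtures of steady states are steady states. The cost and the first term of (II.2) are affine in $\theta$, and $\eta$ is convex. Thus $C^*$ is concave and finite, and hence continuous on the open interval. ∎

Given $\theta$, let $O_t=(\xi_t;(\xi,A,Y)_{t-1},(\xi,A,Y)_{t-2},\dots)$ be the observed past. Choose a measurable $\mu$ such that, for $U$ uniform on $[0,1]$, the variable $\mu(o,U)$ has the law of $A_0$ given $O_0=o$.

A *seed* is a sequence $\omega=(O_1,U_1,U_2,\dots)$. It defines a strategy $g^\omega$: apply $A_t=\mu(O_t,U_t)$, observe $Y_t$, compute $\xi_{t+1}=\mathbf T(\xi_t,A_t,Y_t)$, and form $O_{t+1}$.

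The *realization* of $\theta$ is the system run with $g^\omega$, where $O_1$ is drawn from $\theta$, the $U_t$ are i.i.d. uniform and independent of $O_1$, and $X_1$ has law $\xi_1$ given $\omega$.

**Lemma II.2** (Realization). Suppose $c(\theta)<\infty$. In the realization of $\theta$:

(a) $\xi_t$ is the conditional law of $X_t$ given $(\omega,Y^{t-1})$;

(b) $(\xi,A,Y)$ has law $\theta$, and $Z_t=(X_t,O_t)$ is a stationary Markov chain;

(c) $\mathbf Ec_n=nc(\theta)$ and $I(\omega;Y^n)\ge nr(\theta)$.

*Proof.* Part (a) is Bayes' rule and induction. By (a), given $(O_t,A_t)$ the output has density $q(\cdot|\xi_t,A_t)$. So $O_t$ has the same transitions as under $\theta$. Also, $X_t$ has law $\xi_t$ given $O_t$. The homogeneous Markov chain $Z_t$ thus has a constant marginal, which proves (b) and the cost identity. Finally,

$$I(\omega;Y^n)=n\,\mathbf E\log q(Y_0|\xi_0,A_0)-\mathbf D(\mathbf P_{Y^n}\|\nu^n)\ge nr(\theta).\qquad∎$$

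The next lemma applies to processes that obey the dynamics only approximately. This will allow us to condition on an event that involves the hidden state.

**Lemma II.3** (Stationary limits). For infinitely many $n$, let $(M,X^{n+1},A^n,Y^n)$ have a joint law, depending on $n$, in which $M$ takes values in a Polish space and $A_t$ is a function of $(M,Y^{t-1})$. Suppose $\mathbf Ec_n\le n\kappa+o(n)$ and

$$\Delta_n\triangleq\sum_{t=1}^n\mathbf E\,\mathbf D\big(\mathbf P_{Y_t,X_{t+1}|M,X^t,Y^{t-1}}\,\big\|\,\mathbf K(\cdot|X_t,A_t)\big)=o(n).$$

Then there is a steady state $\theta$ with

$$c(\theta)\le\kappa,\qquad r(\theta)\ge\limsup_n\tfrac1nI(M;Y^n).$$

If the $n$th law is the realization of a steady state $\theta_n$, with $M=\omega$, then $\theta$ can be taken to be a weak limit point of $(\theta_n)$.

*Proof.* Pass to a subsequence along which the limsup is a limit. Let $\mathcal F_t=\sigma(M,Y^{t-1})$, and let $\xi_t$ be the conditional law of $X_t$ given $\mathcal F_t$. Let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Consider the stationary process $(\xi,A,Y)_{\tau+t}$, $t\in\mathbb Z$, with indices read modulo $n$. Any fixed window wraps around with probability $O(1/n)$.

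Averaging the two kernels in $\Delta_n$ given $\mathcal F_t$ produces the measures

$$\mathbf P_{Y_t,X_{t+1}|\mathcal F_t}\qquad\text{and}\qquad q(y|\xi_t,A_t)\,\nu(dy)\,\mathbf T(\xi_t,A_t,y)(dx').\tag{II.3}$$

By convexity, their expected relative entropies sum to at most $\Delta_n$. Let $e_t$ be the total variation norm of their difference. Pinsker's inequality gives $\mathbf Ee_\tau\le\sqrt{2\Delta_n/n}\to0$.

*Tightness and cost.* By coercivity, $(X_\tau,A_\tau)$ is tight. The mean of the random measure $\xi_\tau$ is the law of $X_\tau$, so $\xi_\tau$ is tight in $\Xi$. The law of $Y_\tau$ is within $\mathbf Ee_\tau$ of the tight sequence $\mathbf E\,Q(\cdot|X_\tau,A_\tau)\nu$, so it is tight too.

Along a further subsequence, the shifted processes therefore converge to a stationary law $\theta$. The function $(\xi,a)\mapsto\int\gamma(x,a)\xi(dx)$ is nonnegative and lower semicontinuous, so $c(\theta)\le\kappa$.

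*Property (S1).* Let $\psi$ be bounded and continuous. Then

$$\Big|\mathbf E[\psi(Y_t)|\mathcal F_t]-\int\psi(y)q(y|\xi_t,A_t)\,\nu(dy)\Big|\le\|\psi\|_\infty e_t.$$

The integral is a bounded continuous function of $(\xi_t,A_t)$. Test the difference against a bounded continuous function of $(\xi_t,A_t)$ and finitely many earlier coordinates, average over $t$, and pass to the limit. This gives (S1).

*Property (S2).* Given $y=Y_t$, the two measures in (II.3) have conditional laws $\xi_{t+1}$ and $\mathbf T(\xi_t,A_t,Y_t)$. Replacing the $y$-marginal of the second measure by that of the first changes it by at most $e_t$. Hence

$$\mathbf E\|\xi_{t+1}-\mathbf T(\xi_t,A_t,Y_t)\|_{TV}\le2\mathbf Ee_t.$$

Let $d_{BL}$ be the bounded Lipschitz metric. The function $\min\{q(y|\xi,a),1\}\,d_{BL}(\xi',\mathbf T(\xi,a,y))$ is bounded and continuous. Evaluated at $(\xi_0,A_0,Y_0,\xi_1)$, it therefore has mean zero under $\theta$. By (S1), $q(Y_0|\xi_0,A_0)>0$ a.s., and (S2) follows.

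*Uniform integrability.* Apply (II.1), conditionally on $(M,X^t,Y^{t-1})$, to $\phi=s(L-b)^+$. For every $\delta>0$,

$$s\,\mathbf E(L(Y_\tau)-b)^+\le\frac{\Delta_n}n+\mathbf E\log\big(1+e^{\Lambda(X_\tau,A_\tau)-sb}\big)\le\frac{\Delta_n+\delta\,\mathbf Ec_n}n+e^{b_\delta-sb}.$$

Thus $\lim_{b\to\infty}\limsup_n\mathbf E(L(Y_\tau)-b)^+=0$. Now $\log q\le\min\{\log q,b\}+(L-b)^+$, and the first term on the right is upper semicontinuous and bounded above. Consequently,

$$\limsup_n\mathbf E\log q(Y_\tau|\xi_\tau,A_\tau)\le\mathbf E_\theta\log q(Y_0|\xi_0,A_0).\tag{II.4}$$

*The rate.* Fix $k$ and a bounded continuous $\phi$ on $\mathbb Y^k$ with $\int e^\phi d\nu^k=1$. For $j=1,\dots,k$, define a probability measure $V_j$ on $\mathbb Y^n$ as follows. Its $\nu^n$-density is the product of $e^\phi$ over the complete blocks of length $k$ that start at $j,j+k,\dots$.

We have $I(M;Y^n)\le\mathbf E\,\mathbf D(\mathbf P_{Y^n|M}\|V_j)$. Averaging over $j$ and using the chain rule gives

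$$I(M;Y^n)\le\sum_{t=1}^n\mathbf E\,\mathbf D\big(\mathbf P_{Y_t|\mathcal F_t}\|q(\cdot|\xi_t,A_t)\nu\big)+\sum_{t=1}^n\mathbf E\log q(Y_t|\xi_t,A_t)-\frac1k\sum_{t=1}^{n-k+1}\mathbf E\phi(Y_t^{t+k-1}).$$

The first sum is at most $\Delta_n$. By (II.4),

$$\lim_n\tfrac1nI(M;Y^n)\le\mathbf E_\theta\log q(Y_0|\xi_0,A_0)-\tfrac1k\mathbf E_\theta\phi(Y^k).$$

The infimum of the right side over $\phi$ and $k$ is $r(\theta)$, by (II.1) and Lemma II.1.

For the last assertion, Lemma II.2 shows that the shifted process and $\theta_n$ differ by $O(1/n)$ in total variation on each fixed window. ∎

### B. Time-Invariant Separated Strategies

**Theorem II.1** (Two filters suffice). Assume (A1), (A2) and $\kappa^*\le\kappa<\infty$. The supremum in (I.3) is attained by a steady state in which, for a measurable map $\mu$,

$$A_t=\mu(\xi_t,\beta_t,U_t),\qquad\xi_{t+1}=\mathbf T(\xi_t,A_t,Y_t),\qquad\beta_{t+1}=\widehat{\mathbf T}(\Phi(\beta_t),Y_t).\tag{II.5}$$

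Here $\beta_t$ is the law of $\xi_t$ given $Y_{-\infty}^{t-1}$, and $U_t$ is uniform and independent of the past. The measure $\Phi(\beta)$ is the law of $(\xi,\mu(\xi,\beta,U))$ when $\xi\sim\beta$. Moreover,

$$C^*(\kappa)=I(\xi_0,A_0;Y_0|\beta_0).$$

*Proof.* Apply Lemmas II.2 and II.3 to a sequence of steady states with $c(\theta_n)\to\kappa^*$. This shows that $\kappa^*$ is attained. The same lemmas show that (I.3) has a maximizer, and that every sequence of maximizers has a limit point that is a maximizer.

We select a maximizer whose past outputs reveal as little as possible about $(\xi_0,A_0)$. Choose continuous functions $\phi_i:\Xi\times\mathbb A\to[0,1]$, $i\ge1$, that separate probability measures, and put

$$J(\theta)\triangleq\sum_i2^{-i}\,\mathbf E\big(\Pi_0(\phi_i)\big)^2.$$

Each expectation equals $\sup_\psi\mathbf E[2\phi_i(\xi_0,A_0)\psi-\psi^2]$, where $\psi$ ranges over bounded continuous functions of finitely many past outputs. So $J$ is lower semicontinuous. Let $\theta$ minimize $J$ among the maximizers.

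Let $\Gamma(d\Pi|\beta)$ be the law of $\Pi_0$ given $\beta_0$ under $\theta$. Define a Markov chain on pairs $(\beta,\xi)$ as follows. Draw $\Pi\sim\Gamma(\cdot|\beta)$, then $A\sim\Pi(da|\xi)$, then $Y\sim q(\cdot|\xi,A)\nu$, and move to $(\widehat{\mathbf T}(\Pi,Y),\mathbf T(\xi,A,Y))$. The kernel $\Pi(da|\xi)$ is the $\theta$-law of $A_0$ given $(\Pi_0,\xi_0)$.

Under $\theta$, the pair $(\xi_0,A_0)$ has law $\Pi_0$ given $\Pi_0$. Hence one step of the chain, started from the $\theta$-law of $(\beta_0,\xi_0)$, reproduces the $\theta$-law of $(\beta_0,\xi_0,\Pi_0,A_0,Y_0,\beta_1,\xi_1)$. The chain therefore has a two-sided stationary version $\mathbf P'$. Its $(\xi,A,Y)$-component is a steady state $\theta'$, with the same cost as $\theta$ and the same first term in (II.2).

Under $\mathbf P'$, the law of $(\xi_0,A_0)$ given $(\Pi^0_{-m},Y^{-1}_{-m})$ is $\Pi_0$. This follows from Bayes' rule by induction from time $-m$. Letting $m\to\infty$ and conditioning once more, its law given $Y^{-1}_{-\infty}$ is $\mathbf E'[\Pi_0|Y^{-1}_{-\infty}]$.

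Convexity of relative entropy now gives $\eta(\theta')\le\eta(\theta)$, so $\theta'$ is also a maximizer. Therefore

$$J(\theta)\le J(\theta')=\sum_i2^{-i}\,\mathbf E'\big(\mathbf E'[\Pi_0(\phi_i)|Y^{-1}_{-\infty}]\big)^2\le\sum_i2^{-i}\,\mathbf E'\big(\Pi_0(\phi_i)\big)^2=J(\theta).$$

Equality forces $\Pi_0$ to be a function of $Y^{-1}_{-\infty}$ under $\mathbf P'$. But its law given $(\beta_0,Y^{-1}_{-\infty})$ is $\Gamma(\cdot|\beta_0)$ by construction. So $\Gamma(\cdot|\beta_0)$ is a.s. a point mass, at some $\Phi(\beta_0)$.

In $\theta'$, the law of $(\xi_t,A_t)$ given $Y^{t-1}_{-\infty}$ is thus $\Phi(\beta_t)$. Representing the kernel $\Phi(\beta)(da|\xi)$ by a uniform variable gives (II.5) and the formula for the rate. ∎

## III. The Control-Coding Theorem

**Theorem III.1** (Coding theorem and strong converse). Assume (A1) and (A2), and let $\kappa<\infty$.

(a) Suppose $\kappa<\kappa^*$, or $\kappa\ge\kappa^*$ and $R>C^*(\kappa)$. Then there is $\alpha>0$ such that $P_n(R,\kappa)\le e^{-\alpha n}$ for all large $n$, uniformly over the law of $X_1$.

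(b) Assume also (A3), and let $\kappa>\kappa^*$. If $R<C^*(\kappa)$ or $R=0$, then $P_n(R,\kappa)\to1$ for every law of $X_1$.

The proof has four steps.

*Step #1. The strong converse.* Suppose the bound in (a) fails. Then, along a subsequence, there are initial laws and codes whose success events $E_n=\{\hat M=M,\ c_n\le n\kappa\}$ have probability $e^{-o(n)}$.

Let $\tilde{\mathbf P}=\mathbf P(\cdot|E_n)$. Under $\tilde{\mathbf P}$, each input is still a function of $(M,Y^{t-1})$, and $c_n\le n\kappa$. The chain rule gives

$$\Delta_n\le\mathbf D(\tilde{\mathbf P}\|\mathbf P)=-\log\mathbf P(E_n)=o(n).$$

Under $\tilde{\mathbf P}$ the message is a function of $Y^n$, and each of its values has probability at most $e^{-nR}/\mathbf P(E_n)$. So $\tilde I(M;Y^n)\ge nR-o(n)$. Lemma II.3 yields a steady state with $c(\theta)\le\kappa$ and $r(\theta)\ge R$. This contradicts the hypothesis of (a).

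*Step #2. Changing the initial state.* This is the only step that uses (A3).

**Lemma III.1** (Transfer). Assume (A1) and (A3). Fix a strategy $g$, a state $x$ and $\kappa<\infty$.

(a) Let $B_n\subseteq\mathbb Y^n$ be measurable, and suppose $\mathbf P_x^g\{Y^n\in B_n,\ c_n\le n\kappa\}\to1$. Then, for every $\kappa'>\kappa$,

$$\mathbf P_{x'}^g\{Y^n\in B_n,\ c_n\le n\kappa'\}\to1$$

uniformly for $x'$ in compact sets.

(b) If $\limsup_nc_n/n\le\kappa$ a.s. under $\mathbf P_x^g$, then the same holds under every $\mathbf P_{x'}^g$.

*Proof.* See Section VI-A. ∎

*Step #3. Random codewords from a steady state.* Each codeword will be a seed, so it carries its own fictitious past. We never need its filter to approach the true conditional law of the state.

**Lemma III.2** (Random strategies and decoding weights). Assume (A1)–(A3) and $c(\theta)<\infty$. There are finitely many pairs $(r_j,\kappa_j)$ and weights $\alpha_j>0$, summing to one, with

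$$\sum_j\alpha_j(r_j,\kappa_j)=(r(\theta),c(\theta))$$

and with the following property. For each $j$ and $\delta>0$ there are a random seed $\omega_j$ and functions $m_{j,n}\ge0$ such that

$$\mathbf E\,m_{j,n}(\omega_j,y^n)\le1\quad\text{for every }y^n,\tag{III.1}$$
$$\mathbf E\,\mathbf P_x^{g^{\omega_j}}\big\{m_{j,n}(\omega_j,Y^n)\ge e^{n(r_j-\delta)},\ c_n\le n(\kappa_j+2\delta)\big\}\to1,\tag{III.2}$$

uniformly for $x$ in compact sets.

*Proof.* Work in the realization of $\theta$. Given $\omega$, the density of $Y^n$ is $p_n(y^n|\omega)=\prod_{t\le n}q(y_t|\xi_t,a_t)$, where $(\xi_t,a_t)$ are computed by $g^\omega$ from $y^{t-1}$. Put

$$p_n(y^n)=\mathbf E\,p_n(y^n|\omega),\qquad m_n(\omega,y^n)=p_n(y^n|\omega)/p_n(y^n),$$

with $m_n=0$ when the denominator vanishes. Then $\mathbf E\,m_n(\omega,y^n)\le1$ for every $y^n$.

By Lemmas II.1 and II.2 and Birkhoff's theorem, almost surely

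$$\frac1n\sum_{t=1}^n\log\frac{q(Y_t|\xi_t,A_t)}{\hat q(Y_t|\Pi_t)}\to\bar r,\qquad\frac{c_n}n\to\bar c,\qquad\text{where }\ \mathbf E(\bar r,\bar c)=(r(\theta),c(\theta)).\tag{III.3}$$

These limits are a.s. functions of $Z_1$. Indeed, in the two-sided extension of the chain, an invariant variable is a.s. a function of the past and also of the future, and these are conditionally independent given $Z_1$.

The product $\prod_{t\le n}\hat q(Y_t|\Pi_t)$ is the conditional density of $Y^n$ given $Y^0_{-\infty}$. Hence $p_n(Y^n)/\prod_{t\le n}\hat q(Y_t|\Pi_t)$ has mean at most one. By Markov's inequality and the Borel–Cantelli lemma, this ratio is a.s. eventually below $n^2$. Therefore

$$\liminf_n\tfrac1n\log m_n(\omega,Y^n)\ge\bar r(Z_1)\quad\text{a.s.}\tag{III.4}$$

The mean of an integrable random vector in $\mathbb R^2$ lies in the convex hull of its support. Choose the points $(r_j,\kappa_j)$ in the support of $(\bar r,\bar c)$, and the weights $\alpha_j$, accordingly. The event

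$$E_j=\{\bar r(Z_1)>r_j-\delta,\ \bar c(Z_1)<\kappa_j+\delta\}$$

has positive probability. Let $\omega_j$ have the law of $\omega$ given $E_j$, and put $m_{j,n}=\mathbf P(E_j)\,m_n$. Then (III.1) holds.

Given $(\omega,X_1)$, the trajectory has law $\mathbf P^{g^\omega}_{X_1}$. So, for almost every $(\omega,X_1)$ in $E_j$, (III.3) and (III.4) give

$$\mathbf P^{g^\omega}_{X_1}\big\{m_{j,n}(\omega,Y^n)\ge e^{n(r_j-\delta)},\ c_n\le n(\kappa_j+\delta)\big\}\to1.$$

By Lemma III.1(a), this remains true, with cost bound $\kappa_j+2\delta$, when $X_1$ is replaced by any sequence $x_n$ in a compact set. Bounded convergence over $\omega$ proves (III.2) along every such sequence, and hence uniformly. ∎

*Step #4. Time sharing and decoding.* Let $R<C^*(\kappa)$. By continuity of $C^*$, choose $\theta$ and $R'$ with $c(\theta)<\kappa$ and $R<R'<r(\theta)$. Take the pairs of Lemma III.2, a small $\delta\in(0,1)$, and independent seeds $\omega_j$.

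We run the strategies $g^{\omega_j}$ one after another, for deterministic durations $n_j$. Since the plant may be unstable, the durations must be chosen so that the state at each switch is tight in $n$.

Suppose the state at the start of phase $j$ is tight, as it is for $j=1$. Let $k_j=\lfloor\alpha_jn\rfloor$. If phase $j$ ran for $k_j$ steps, then by (III.2) its cost would be at most $k_j(\kappa_j+2\delta)$ on an event $\mathcal G_n$ with $\mathbf P(\mathcal G_n)\to1$. Count time from the start of the phase. There are at least $\delta k_j$ integers in $((1-\delta)k_j,k_j]$, so one of them, $t$, satisfies

$$\mathbf E[\gamma(X_t,A_t)\mathbf 1_{\mathcal G_n}]\le(\kappa_j+2\delta)/\delta.$$

End the phase after $n_j=t-1$ steps. By coercivity, the initial state of the next phase is tight. Give the last phase all the remaining time. Then $n_j\to\infty$ and $|n_j/n-\alpha_j|\le\delta+o(1)$ for every $j$.

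Let $m(y^n)$ be the product of the weights $m_{j,n_j}$, each evaluated on the outputs of its own phase. Independence and (III.1) give $\mathbf E\,m(y^n)\le1$ for every $y^n$. Tightness lets us apply (III.2) in each phase. For sufficiently small $\delta$ we obtain

$$\mathbf P\{m(Y^n)\ge e^{nR'},\ c_n\le n\kappa\}\to1.$$

Now draw an independent family of seeds for each message. The decoder selects the unique message whose weight is at least $e^{nR'}$, if there is one. The seeds of a wrong message are independent of $Y^n$, so that message passes the test with probability at most $e^{-nR'}$. The failure probability, averaged over codebooks, is at most $o(1)+e^{n(R-R')}$. Some deterministic codebook does at least as well.

For $R=0$ there is one message, and the same construction applies to any $\theta$ with $c(\theta)<\kappa$. This proves Theorem III.1. ∎

**Corollary III.1** (Sample-path optimal control). Assume (A1)–(A3). Under every randomized strategy and every initial law, $\liminf_nc_n/n\ge\kappa^*$ a.s. If $\kappa^*<\infty$, there is a deterministic strategy $g$ such that $c_n/n\to\kappa^*$ a.s. under $\mathbf P^g_x$ for every $x$.

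*Proof.* The lower bound follows from Theorem III.1(a) with $R=0$ and the Borel–Cantelli lemma. By Theorem II.1, some steady state has cost $\kappa^*$. In its realization, $\bar c(Z_1)\le\kappa^*$ with positive probability. So there are a seed $\omega$ and a state $x$ with $\limsup_nc_n/n\le\kappa^*$ a.s. under $\mathbf P_x^{g^\omega}$. Apply Lemma III.1(b). ∎

**Remark III.1.** Condition (A3) cannot simply be omitted. Let the state be a constant fair bit $X$, with binary inputs, $Y_t=XA_t$ and $\gamma=0$. Then (A1) and (A2) hold and $C^*=\log2$. However, $\frac1nC_{FB,n}\to\frac12\log2$, and no positive rate has vanishing error probability.

## IV. Asymptotic Limit of $C_{FB,n}$

In an unstable plant, an event of vanishing probability can carry a large expected cost. The following conditions let the controller detect such an event and recover from it.

**Assumptions IV.1** (Detectability and stabilizability). There are a constant $b$ and nonnegative measurable functions $V,\ell_A,\ell_Y,\ell_W$ with $\mathbf EV(X_1)<\infty$ and $\mathbf E\ell_W(W_1)<\infty$. For all $(x,a,w)$, writing $x'=f(x,a,w)$ and $y=h(x,a,w)$:

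(1) $V(x')+\gamma(x,a)\le V(x)+\ell_A(a)+\ell_Y(y)+\ell_W(w)$;

(2) $\ell_A(a)+\ell_Y(y)\le b\gamma(x,a)+\ell_W(w)$ and $\gamma(x,a)\le b(V(x)+\ell_A(a))$.

In addition:

(3) some strategy $g^0$ satisfies $\mathbf E_x^{g^0}c_n\le b(V(x)+n)$ for all $x$ and $n$.

**Theorem IV.1** (Capacity under an expected cost constraint). Suppose Assumptions I.1 and IV.1 hold. Then

$$\kappa^*=\lim_n\tfrac1n\inf_g\mathbf E^gc_n<\infty.$$

For every $\kappa>\kappa^*$ and $\epsilon\in[0,1)$,

$$\lim_n\tfrac1nC_{FB,n}(\kappa)=C^*(\kappa),\qquad C^\epsilon_{FB}(\kappa)=C^*(\kappa_\epsilon),\qquad\kappa_\epsilon\triangleq\kappa^*+\frac{\kappa-\kappa^*}{1-\epsilon}.$$

*Proof. Upper bounds.* Let $M$ select a randomized strategy. The conditional law of $X_t$ given $(M,Y^{t-1})$ is computed by the filter from $(A^{t-1},Y^{t-1})$. Hence $I(M;Y^n)=I(A^n\to Y^n)$. Lemma II.3, with $\Delta_n=0$, gives

$$\limsup_n\tfrac1nC_{FB,n}(\kappa)\le C^*(\kappa),\qquad\kappa^*\le\liminf_n\tfrac1n\inf_g\mathbf E^gc_n\le b.\tag{IV.1}$$

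*From pathwise to expected cost.* Take codes with $\mathbf P\{\hat M=M,\ c_n\le n\kappa'\}\to1$. We modify them so that the error probability still vanishes and

$$\mathbf Ec_n\le n\kappa'+o(n).\tag{IV.2}$$

Put $H=b\kappa'+\mathbf E\ell_W(W_1)+1$. Let $\sigma$ be the first $t\le n$ at which the input $A_t$ proposed by the code satisfies

$$\sum_{i\le t}\ell_A(A_i)+\sum_{i<t}\ell_Y(Y_i)>nH,$$

and let $\sigma=n+1$ if there is no such $t$. If $\sigma\le n$, the encoder discards the proposed input and starts $g^0$ at time $\sigma$.

Drive the original and the modified system by the same noise. Let $\mathcal G_n$ be the event that the original code succeeds and $\sum_{t\le n}\ell_W(W_t)\le n(\mathbf E\ell_W(W_1)+1)$. Then $\mathbf P(\mathcal G_n)\to1$. By (2), $\sigma=n+1$ on $\mathcal G_n$, so the error probability still vanishes.

Put $\Psi_n=V(X_1)+nH+\sum_{t\le n}\ell_W(W_t)$. The variables $\Psi_n/n$ converge in $L^1$, so they are uniformly integrable. If $\sigma\ge2$, summing (1) up to time $\sigma-2$ gives

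$$V(X_{\sigma-1})+\ell_A(A_{\sigma-1})\le\Psi_n.$$

By (2), $\ell_Y(Y_{\sigma-1})\le(b^2+1)\Psi_n$. Summing (1) up to time $\sigma-1$ now gives

$$V(X_\sigma)+c_{\sigma-1}\le(b^2+2)\Psi_n,$$

which also holds when $\sigma=1$. The event $\{\sigma=t\}$ and the state $X_t$ are determined by $(M,X_1,W^{t-1})$. So (3) gives

$$\mathbf Ec_n\le n\kappa'+\mathbf E[c_{\sigma-1}\mathbf 1_{\mathcal G_n^c}]+b\,\mathbf E[(V(X_\sigma)+n)\mathbf 1_{\{\sigma\le n\}}].$$

The last two terms are $o(n)$ by uniform integrability. This proves (IV.2).

Apply this modification to the codes of Theorem III.1(b). With $R=0$ and $\kappa'\downarrow\kappa^*$, it proves the formula for $\kappa^*$. With $\kappa'\uparrow\kappa$, it gives $C^0_{FB}(\kappa)\ge C^*(\kappa)$. Fano's inequality gives $C^0_{FB}(\kappa)\le\liminf_n\frac1nC_{FB,n}(\kappa)$. Together with (IV.1), this proves the limit formula and the case $\epsilon=0$.

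*Achievability for $\epsilon>0$.* Let $0<R<C^*(\kappa_\epsilon)$. Choose $\kappa',\kappa''>\kappa^*$ with

$$R<C^*(\kappa'),\qquad(1-\epsilon)\kappa'+\epsilon\kappa''<\kappa.$$

The construction in Step #4 also works with fewer than $\lceil e^{nR}\rceil$ messages. So we can send a fraction $1-\epsilon+o(1)$ of the messages reliably, at expected cost at most $n\kappa'+o(n)$. Assign all other messages to one strategy of expected cost at most $n\kappa''+o(n)$. The resulting code meets the budget for large $n$, and its error probability is at most $\epsilon+o(1)$.

*Converse for $\epsilon>0$.* Let $R>C^*(\kappa_\epsilon)$. Choose $\kappa'>\kappa_\epsilon$ with $R>C^*(\kappa')$, and any $\kappa''<\kappa^*$. By Theorem III.1(a), outside an event of vanishing probability,

$$c_n/n\ge\kappa''+(\kappa'-\kappa'')\mathbf 1_{\{\hat M=M\}}.$$

Since $c_n\ge0$, codes with limiting error probability at most $\epsilon$ satisfy $\liminf_n\mathbf Ec_n/n\ge(1-\epsilon)\kappa'+\epsilon\kappa''$. This exceeds $\kappa$ when $\kappa''$ is close to $\kappa^*$. ∎

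## V. Conclusion

Under (A1)–(A3), and for budgets above $\kappa^*$, the stationary problem (I.3) gives a sharp threshold for simultaneous signalling and control. Its optimum is attained by a time-invariant strategy with two filters, the nonlinear counterparts of the two Kalman filters in [1]. With detectability and stabilizability, the directed information formula of [1] holds without any assumption of information stability.

The optimization (I.3) is infinite-dimensional, and we give no algorithm for it. Noise with bounded support generally violates (A3), and non-coercive costs violate (A1). The coding theorem does not cover those cases.

## VI. Appendix

### A. Proof of Lemma III.1

*Under (A3)(a).* Let $\lambda_{x'}$ be the law of $(Y^d,X_{d+1})$ under $\mathbf P^g_{x'}$. Given these variables, the law of the later trajectory does not depend on $x'$. So, for $n\ge d$,

$$\mathbf P^g_{x'}\{Y^n\notin B_n\ \text{ or }\ c_n-c_d>n\kappa\}=\int\phi_n\,d\lambda_{x'},$$

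where $0\le\phi_n\le1$ does not depend on $x'$.

By hypothesis, $\phi_n\to0$ in $\lambda_x$-measure. By absolute continuity, the integrals tend to zero for every $x'$. They are equicontinuous in $x'$, by continuity in total variation. Hence they tend to zero uniformly on each compact set $\mathbb K$.

It remains to show that $c_d$ is tight, uniformly over $x'\in\mathbb K$. The laws of $Y^d$ form a compact set in total variation. The same is then true of the laws of $A^d$, which are therefore tight. Weak continuity of $\mathbf K$ gives, by induction, tightness of $X_2,\dots,X_d$. Since $\gamma$ is continuous, $c_d$ is tight. This proves (a).

For (b), the probability of $\{\limsup_nc_n/n>\kappa\}$ is likewise $\int\phi\,d\lambda_{x'}$ for a single function $\phi\ge0$. It vanishes at $x'=x$, and hence for all $x'$.

*Under (A3)(b).* Run the system from $x$ under $g$. Define

$$X_1'=x',\quad u_t=u(X_t,X_t',A_t),\quad W_t'=W_t+u_t,\quad X'_{t+1}=f_0(X'_t,A_t)+GW'_t.$$

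Then $Y_t=h_0(X'_t,A_t)+NW'_t$. So $(X',A,Y)$ is the closed-loop trajectory from $x'$ driven by $W'$. Let $c_n'$ be its cost.

We have $|X'_t-X_t|_*\le\rho^{t-1}|x'-x|_*$. With $v=b^2|x'-x|_*^2/(1-\rho^2)$, it follows that

$$\sum_t|u_t|^2\le v,\qquad\sqrt{c'_n}\le\sqrt{c_n}+\sqrt v.\tag{VI.1}$$

Each $u_t$ is a function of $W^{t-1}$. Hence $\exp\big(-\sum_{t\le n}\langle u_t,W_t\rangle-\frac12\sum_{t\le n}|u_t|^2\big)$ is a martingale with second moment at most $e^v$. Its limit is the density of a probability measure under which the $W'_t$ are i.i.d. standard Gaussian. Under that measure, $(X',A,Y)$ has law $\mathbf P^g_{x'}$.

Part (b) follows from absolute continuity and (VI.1). For (a), note that $v$ is bounded for $x'$ in a compact set. For all large $n$, uniformly on that set, (VI.1) and the Cauchy–Schwarz inequality give

$$\mathbf P^g_{x'}\{Y^n\notin B_n\text{ or }c_n>n\kappa'\}\le e^{v/2}\,\mathbf P^g_x\{Y^n\notin B_n\text{ or }c_n>n\kappa\}^{1/2}\to0.\qquad∎$$

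### B. Systems with Additive Noise

*Conditions (A1) and (A2) in 2.1) and 2.2).* Let $n_y$ be the output dimension, and take $\nu(dy)\propto(1+|y|)^{-n_y-1}dy$. The density of $NW_t$ is bounded and continuous. So $Q$ is continuous, and we may take

$$L(y)=\text{const}+(n_y+1)\log(1+|y|).$$

If $\mathbf E|NW_t|^p<\infty$ with $p>0$, choose $s=p/(n_y+1)$. Then $\Lambda\le\text{const}+p\log(1+|h_0|)$, which gives (A2).

In 2.1), $S$ is the law of $GW_t$ translated by $f_0$. In 2.2), it is Gaussian with mean $f_0+GN^+(y-h_0)$ and constant covariance. Both kernels are weakly continuous.

*Condition (A3) in 2.1).* The measures $\mathbf K(\cdot|x,a)$ are translates of one positive density, and translation is continuous in $L^1$. So (A3)(a) holds with $d=1$.

*Condition (A3) in 2.2).* Choose $K_0$ such that $F-GN^+C+G(I-N^+N)K_0$ is Schur stable, and a norm in which this matrix is a contraction. Put

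$$u=\big(-N^+C+(I-N^+N)K_0\big)(x'-x).$$

Then $C(x'-x)+Nu=0$, and $F(x'-x)+Gu$ is the image of $x'-x$ under that contraction. Since $\sqrt\gamma$ is a norm, (A3)(b) holds.

*Assumptions IV.1 in 2.3).* Choose $K_1$ such that $F-K_1C$ has operator norm at most $\rho<1$ for some norm $|\cdot|_*$. We have

$$x'=(F-K_1C)x+K_1y+(B-K_1D)a+(G-K_1N)w+\text{a bounded term}.$$

Hence $|x'|_*^2\le\rho|x|_*^2+\text{const}\,(1+|a|^2+|y|^2+|w|^2)$. Conditions (1) and (2) hold with

$$V=k_1|x|_*^2,\qquad\ell_A=k_2|a|^2,\qquad\ell_Y=k_2|y|^2,\qquad\ell_W=k_3(1+|w|^2),$$

when $k_1,k_2,k_3,b$ are chosen large in that order.

For (3), choose $K_2$ with $F+BK_2$ Schur stable, and use the controller

$$A_t=K_2\hat x_t,\qquad\hat x_{t+1}=F\hat x_t+BA_t+K_1(Y_t-C\hat x_t-DA_t),\qquad\hat x_1=0.$$

The pair $(X_t,\hat x_t)$ obeys a Schur stable linear recursion whose forcing terms have uniformly bounded second moments. Therefore $\mathbf E_xc_n\le\text{const}\,(|x|^2+n)$. ∎

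## References

[1] C. D. Charalambous and S. Louka, "Signalling and control in nonlinear stochastic systems: An information state approach with applications," arXiv:2407.18588, 2024.

[2] C. D. Charalambous, S. Louka and P. A. Stavrou, "Information-theoretic meta dynamic programming for signalling and control of POMDPs," arXiv:2606.17743, 2026.

[3] C. D. Charalambous, C. K. Kourtellaris and I. Tziortzis, "Optimal control and signaling strategies of control-coding capacity of general decision models: Applications to Gaussian models and decentralized strategies," *SIAM J. Control Optim.*, 2024.

[4] J. L. Massey, "Causality, feedback and directed information," *Proc. ISITA*, 1990.

[5] S. Tatikonda and S. Mitter, "The capacity of channels with feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

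[7] Y.-H. Kim, "A coding theorem for a class of stationary channels with feedback," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[8] H. Permuter, T. Weissman and A. Goldsmith, "Finite state channels with time-invariant deterministic feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[9] H. Permuter, P. Cuff, B. Van Roy and T. Weissman, "Capacity of the trapdoor channel with feedback," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[10] H. Wu, G. Chen and D. Gündüz, "Actions speak louder than words: Rate-reward trade-off in Markov decision processes," arXiv:2502.03335, 2025.

[11] G. Chen and D. Gündüz, "Implicit communication in linear quadratic Gaussian control systems," arXiv:2509.16146, 2025.

[12] A. Rips and O. Sabag, "Communication over LQG control systems: A convex optimization approach to capacity," arXiv:2509.17002, 2025.

[13] V. S. Borkar, "Convex analytic methods in Markov decision processes," in *Handbook of Markov Decision Processes*, Kluwer, 2002.

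[14] S. Yüksel, "Another look at partially observed optimal stochastic control: Existence, ergodicity, and approximations without belief-reduction," *Appl. Math. Optim.*, 2025.

[15] W. Gu and M. Effros, "A strong converse for a collection of network source coding problems," *Proc. IEEE ISIT*, 2009.

[16] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[17] P. H. Algoet and T. M. Cover, "A sandwich proof of the Shannon–McMillan–Breiman theorem," *Ann. Probab.*, vol. 16, 1988.

[18] M. Hairer, J. C. Mattingly and M. Scheutzow, "Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations," *Probab. Theory Related Fields*, vol. 149, 2011.

[19] E. D. Sontag and Y. Wang, "Output-to-state stability and detectability of nonlinear systems," *Systems Control Lett.*, vol. 29, 1997.

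[20] L. V. Truong, S. L. Fong and V. Y. F. Tan, "On Gaussian channels with feedback under expected power constraints and with non-vanishing error probabilities," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[21] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997.

[22] R. M. Gray, *Entropy and Information Theory*, 2nd ed., Springer, 2011.
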